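# Likelihood Banks for Robust Quickest Change Diagnosis Need $2^J$ Distributions in the Worst Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust quickest change diagnosis with $J$ uncertain change-types is considered. Under dual stochastic boundedness, a matrix CUSUM algorithm built from $J^2$ pairs of distributions is asymptotically minimax. We ask how many distributions a generalised or mixture likelihood ratio algorithm needs when each uncertainty set is replaced by finitely many representatives. If the least favourable log-likelihood ratios are bounded, then $2^J$ representatives, possibly unnormalised, give a delay logarithmic in the mean time $\gamma$ to false alarm or false isolation. We construct convex, dually stochastically bounded sets for which any smaller number forces a delay of at least a power of $\gamma$. This exact result uses sets whose separation is exponentially small in $J$. The required number remains exponential when the relative entropy between the sets is of order $1/J$, and is $J^{\Omega(\log J)}$ when it is fixed.

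## I. Introduction

In quickest change diagnosis, an observer must detect a change and decide which of $J$ types it has, while keeping false alarms and false isolations rare. Nikiforov [2] formulated the problem for known distributions. The matrix cumulative sum (MCUSUM) algorithm of Oskiper and Poor [3] is a recursive asymptotic solution, and [4] reviews later developments.

There are two main ways to handle distributions known only to lie in uncertainty sets. Generalised and mixture likelihood ratio (GLR and MLR) algorithms, such as those of Lai [5], give each set one likelihood and compare these. Molloy [1] instead gives each *pair* of sets its own least favourable pair of distributions. He shows that the resulting MCUSUM algorithm is asymptotically minimax under a condition called dual stochastic boundedness. His simulations suggest that it is an inexpensive substitute for GLR algorithms.

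It is natural to try to strengthen this result by doing without the pairs. One would represent each set by a few well-chosen distributions and use an ordinary bank of likelihoods. For detection alone ($J=1$), one least favourable distribution per set is enough under the corresponding boundedness conditions [6], [7]. Finite banks have also been used to approach the optimal detection delay [8]. Robust tests of several hypotheses are treated in [9]–[11], but we know of no bound on how many representatives several convex sets require. Exponential lower bounds are known for nearest-neighbour representations of Boolean functions [12], [13]. Those concern classes with no linear separator, whereas every two of our sets have one.

Our main contribution is to determine the worst-case size of such a bank. For dually stochastically bounded sets with bounded log-likelihood ratios, it is exactly $2^J$. The lower bound allows representatives that lie outside the sets and depend on $\gamma$. It concerns logarithmic delay with *any* constant, not only the minimax constant. The $J^2$ pairs of [1] therefore cannot in general be replaced by a bank of polynomial size. Our bounds do not cover GLR algorithms that optimise over a continuum of distributions at each step.

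Several ideas are borrowed. Our sets are a real-valued analogue of the sink function of Chattopadhyay, Mande and Sherif [14], who also exploit the fact that each edge of a tournament meets only two vertices. At fixed separation we hide a small game among many labels, as Daskalakis and Papadimitriou [15] do for oblivious equilibrium algorithms.

Section II defines the problem. Section III constructs sufficient banks, and Section IV proves the lower bounds. Section V evaluates the bounds, and Section VI concludes.

## II. Problem Statement

Let $\mathcal P_0,\dots,\mathcal P_J$ be disjoint sets of distributions on $\mathcal Y$. The observations $Y_1,Y_2,\dots$ are independent. They have distribution $\nu_0\in\mathcal P_0$ before an unknown time $\lambda\ge1$, and distribution $\nu_j\in\mathcal P_j$ from then on, for an unknown $j\ge1$. We write $P^\nu$ and $E^\nu$ when all observations have distribution $\nu$, and we put
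$$\nu f\triangleq\int f\,d\nu,\qquad Z_n^k(f)\triangleq\sum_{u=n}^kf(Y_u).$$

A procedure $\eta=(T,d)$ consists of a stopping time and a decision in $\{1,\dots,J\}$. Its robust delay is
$$\overline W(\eta)\triangleq\max_{j\ge1}\ \sup_{\nu_0\in\mathcal P_0,\,\nu_j\in\mathcal P_j}\ \sup_{\lambda\ge1}\ \operatorname*{ess\,sup}E_\lambda^{\nu_0,\nu_j}\big[(T-\lambda+1)^+\mid Y_1,\dots,Y_{\lambda-1}\big].$$

As in [1], the procedure is restarted after each alarm. It belongs to $C_\gamma$ if the mean time to the first decision $j$ is at least $\gamma$ under every $\nu\in\mathcal P_i$ with $i\ne j$. By Wald's identity, this is equivalent to
$$P^\nu(d=j)\le E^\nu[T]/\gamma\qquad(\nu\in\mathcal P_i,\ j\ge1,\ j\ne i).\tag{1}$$
Summing over $j$ gives
$$E^\nu[T]\ge\gamma/J\qquad(\nu\in\mathcal P_0).\tag{2}$$

Let $(i,j)$ range over the $J^2$ pairs with $j\ge1$ and $i\ne j$. The sets are *dually stochastically bounded* [1] if there are pairs of distributions in $\mathcal P_i\times\mathcal P_j$, with log-likelihood ratios $\ell_{ij}$, and distributions $\tilde\nu_i\in\mathcal P_i$, such that
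$$\inf_{\nu\in\mathcal P_j}\nu\ell_{ij}\ge I,\qquad\sup_{\nu\in\mathcal P_i}\nu e^{\ell_{ij}}\le1,\qquad\min_{i,j}D(\tilde\nu_j\|\tilde\nu_i)\le I.\tag{3}$$
Here $I\triangleq\min_{i,j}\tilde\nu_j\ell_{ij}$, which is positive by disjointness. We consider only bounded $\ell_{ij}$. By [1, Theorem 3], the minimax delay over $C_\gamma$ is then $(1+o(1))(\log\gamma)/I$. It is attained by the MCUSUM algorithm with one recursion for each $\ell_{ij}$.

A *bank* of size $M$ is a list of $M$ bounded functions $f$, called *representatives*. Each has a label in $\{0,\dots,J\}$, and every label occurs. A representative plays the role of a log-density, but need not be normalised. Relative to any reference probability measure, subtracting a common constant makes all the $e^f$ sub-probability densities without changing the procedures below.

The GLR and MLR statistics of label $j$ are, respectively,
$$\Lambda_n^k(j)\triangleq\max_{f\text{ of label }j}Z_n^k(f),\qquad\Lambda_n^k(j)\triangleq\log\sum_{f\text{ of label }j}w_fe^{Z_n^k(f)}.$$
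The weights $w_f>0$ sum to one within each label.

**Definition 1 (Bank Procedure).** Fix $h>0$, with $h\ge2\max_f\log(1/w_f)$ in the MLR case. A window $Y_n,\dots,Y_k$ *triggers* $j\ge1$ if $\Lambda_n^k(j)-\Lambda_n^k(i)\ge h$ for all $i\ne j$. A bank procedure stops at the first $k$ at which a window ending at $k$ triggers some label, and declares such a label. A *window-limited* bank procedure considers only windows up to a chosen length.

With one representative per label, this is the algorithm of [2]. For a distribution $\mu$, define the margin
$$G_j(\mu)\triangleq\max_{f\text{ of label }j}\mu f-\max_{f\text{ of another label}}\mu f.$$
In the GLR case, a window of length $t$ with empirical distribution $\hat\mu$ triggers $j$ exactly when $tG_j(\hat\mu)\ge h$. In both cases,
$$tG_j(\hat\mu)\ge3h/2\ \Longrightarrow\ \text{the window triggers }j\ \Longrightarrow\ tG_j(\hat\mu)\ge h/2.\tag{4}$$

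Let $M^*$ be the least $M$ for which there are bank procedures $\eta_\gamma\in C_\gamma$, of size at most $M$, with $\overline W(\eta_\gamma)=O(\log\gamma)$ as $\gamma\to\infty$. The bank, weights and threshold may all depend on $\gamma$.

## III. Sufficient Bank Sizes

In this section we show that $M^*$ can be bounded in terms of $J$ alone.

### A. Error and Delay Bounds

We need two standard estimates.

**Lemma 1.**

(i) If $\theta,h>0$ and $\nu e^{\theta g}\le1$, then every stopping time $T$ satisfies
$$P^\nu\big(T<\infty,\ Z_n^T(g)\ge h\text{ for some }n\le T\big)\le e^{-\theta h}E^\nu[T].$$

(ii) Suppose that a fixed bank has $G_j(\nu)\ge\Delta>0$ for all $j\ge1$ and $\nu\in\mathcal P_j$. Then its GLR procedure has $\overline W\le(1+o(1))h/\Delta$ as $h\to\infty$.

*Proof:* (i) By Ville's inequality, the event $\{Z_n^k(g)\ge h\text{ for some }k\ge n\}$ has probability at most $e^{-\theta h}$. It is independent of $\{T\ge n\}$. Summing over $n$ gives the claim.

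(ii) Let $B$ bound the absolute values of the representatives. Given $\nu\in\mathcal P_j$, let $f$ maximise $\nu f$ within label $j$. If $T-\lambda+1>t$, then $Z_\lambda^{\lambda+t-1}(f-f')<h$ for some $f'$ of another label. This event is independent of the past. For $t>h/\Delta$, Hoeffding's inequality bounds its probability by
$$M\exp\{-(t\Delta-h)^2/(8B^2t)\}.$$
Summing over $t$ gives a delay of at most $h/\Delta+O(\sqrt h)$, uniformly in $\nu$, $\lambda$ and the past. ∎

### B. Two Constructions

Call the sets *$a$-separated*, for $0<a\le1$, if there are functions $g_{ij}=-g_{ji}$ with values in $[-1,1]$ such that $\nu g_{ij}\ge a$ for all $0\le i\ne j\le J$ and $\nu\in\mathcal P_j$.

Condition (3) with $|\ell_{ij}|\le B$ implies this property for some $a$. Indeed, Jensen's inequality gives $\nu\ell_{ij}\le0$ on $\mathcal P_i$, so we may take $g_{ij}=(\ell_{ij}-I/2)/(B+I/2)$ for $i<j$.

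**Theorem 1.**

(i) If the sets are $a$-separated for some $a>0$, then $M^*\le2^J$.

(ii) If (3) holds with bounded $\ell_{ij}$, then the GLR procedure of a fixed bank of size at most $(J+1)^{J+1}$ is asymptotically minimax.

*Proof:* (i) We encode a knockout competition with geometrically decreasing weights, as is customary for decision lists. For $b\in\{-1,1\}^J$, let $c_0=0$. For $1\le t\le J$, let $c_t=t$ if $b_t=1$ and $c_t=c_{t-1}$ otherwise. Thus $c_t$ is the winner of a match between $c_{t-1}$ and $t$. With $\rho=a/3$, give the label $c_J$ to
$$f_b\triangleq\sum_{t=1}^J\rho^t\,b_t\,g_{c_{t-1},t}.\tag{5}$$

Let $\nu\in\mathcal P_j$, where $0\le j\le J$, and suppose that $f_b$ has a label other than $j$. Then $j$ loses some match $t$. Reverse $b_t$ and set all later signs to $-1$, which produces a representative of label $j$.

The mean of term $t$ increases by at least $2a\rho^t$. The later terms lose at most $2\rho^{t+1}/(1-\rho)\le a\rho^t$ in total. Hence $G_j(\nu)\ge\Delta\triangleq a\rho^J$.

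Now let $\nu\in\mathcal P_i$, and let $f$ maximise $\nu f$ within label $i$. Every $f'$ of another label has $\nu(f'-f)\le-\Delta$ and $|f'-f|\le1$. Hoeffding's lemma gives $\nu e^{2\Delta(f'-f)}\le1$.

A decision $j\ne i$ requires $Z_n^T(f'-f)\ge h$ for some such $f'$ and some $n\le T$. By Lemma 1(i), the threshold $h=\log(2^J\gamma)/(2\Delta)$ ensures (1). Lemma 1(ii) then gives $\overline W=O(\log\gamma)$.

(ii) Put $\ell_{ii}=0$. Give label $j$ to every function $\sum_{i\ne j}\ell_{i,\sigma(i)}$ with $\sigma(i)\in\{1,\dots,J\}\cup\{i\}$. There are at most $(J+1)^J$ of these per label.

Let $e_i(\mu)\triangleq\max_k\mu\ell_{ik}\ge0$, where $k$ ranges over $\{1,\dots,J\}\cup\{i\}$. The largest mean within label $j$ is $\sum_{i\ne j}e_i(\mu)$, so
$$G_j(\mu)=\min_{i\ne j}e_i(\mu)-e_j(\mu).$$
For $\nu\in\mathcal P_j$ with $j\ge1$, condition (3) gives $e_j(\nu)=0$ and $e_i(\nu)\ge I$. Thus $G_j(\nu)\ge I$.

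If a window triggers $j$, then for each $i\ne j$ one of the at most $J$ nonzero functions $\ell_{ik}$ has sum at least $h$ over that window. By Lemma 1, the threshold $h=\log(J\gamma)$ gives (1) and $\overline W\le(1+o(1))(\log\gamma)/I$. ∎

The bank in (i) has a delay constant that is exponential in $J$. We next show that its size cannot be reduced in general, even if a worse constant is accepted.

## IV. Necessary Bank Sizes

A bank assigns a best-fitting representative to every distribution, including those in none of the uncertainty sets. It therefore covers the space of all distributions with convex cells. We first show that such a cover must be large if no cell meets two of the sets. We then show that a cell meeting two sets causes a long delay.

### A. Pairwise Comparison Uncertainty Sets

Suppose that $J+1$ channels are compared in pairs at each time. An observation is an antisymmetric matrix $y$ with off-diagonal entries $\pm1$, where $y_{ji}=1$ means that channel $j$ beats channel $i$. For $0<a<1$, define the convex moment classes
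$$\mathcal P_j\triangleq\{\nu:\ \nu y_{ji}\ge a\text{ for all }i\ne j\},\qquad0\le j\le J.\tag{6}$$
In state $j$, channel $j$ wins each of its comparisons with probability at least $(1+a)/2$. Nothing else is assumed.

**Proposition 1.** The sets (6) satisfy (3) with $\ell_{ij}(y)=\kappa y_{ji}$ and $I=a\kappa$, where $\kappa=\log\frac{1+a}{1-a}$.

*Proof:* For the pair $(i,j)$, take two distributions with independent comparisons. In both, $y_{ik}$ and $y_{jk}$ have mean $a$ for $k\notin\{i,j\}$, and comparisons involving neither $i$ nor $j$ are fair. The mean of $y_{ji}$ is $-a$ in the first and $a$ in the second.

These distributions lie in $\mathcal P_i$ and $\mathcal P_j$. Their log-likelihood ratio is $\kappa y_{ji}$ and their relative entropy is $I$. On $\mathcal P_j$ we have $\nu\ell_{ij}\ge I$. On $\mathcal P_i$ we have
$$\nu e^{\ell_{ij}}=\cosh\kappa+(\nu y_{ji})\sinh\kappa\le\cosh\kappa-a\sinh\kappa=1.$$
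Finally, take $(\tilde\nu_0,\tilde\nu_1)$ to be the pair for $(0,1)$, and choose the other $\tilde\nu_j\in\mathcal P_j$ arbitrarily. ∎

The robust MCUSUM algorithm for (6) thus consists of $J^2$ reflected counters. If we take $g_{ij}(y)=y_{ji}$ in (5), the functions $e^{f_b}$ are product distributions up to one common constant. Theorem 1(i) therefore needs only proper distributions for these sets.

### B. Convex Covers

For $m\ge2$, let $X_m$ be the cube of antisymmetric $m\times m$ matrices with entries in $[-1,1]$. Define the boxes
$$B_j\triangleq\{x\in X_m:\ x_{ji}>a\text{ for all }i\ne j\}.$$
Call a nonempty convex subset of $X_m$ *admissible* if it meets at most one box. Let $N(m,a)$ be the least number of admissible sets that cover $X_m$.

**Lemma 2.** If $K$ is admissible, then for every label $j$ except one there is a probability vector $p_j$ on the labels $i\ne j$ such that
$$\sum_{i\ne j}p_j(i)\,x_{ji}\le a\qquad\text{for all }x\in K.\tag{7}$$

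*Proof:* If $K$ misses $B_j$, its projection onto row $j$ is convex and misses the open orthant $(a,\infty)^{m-1}$. Some nonzero linear functional therefore has supremum on the projection at most its infimum on the orthant. This functional is bounded below on the orthant, so its coefficients are nonnegative. After they are normalised to sum to one, the infimum equals $a$. ∎

**Theorem 2.**

(i) For all $m\ge2$ and $0<a<1$,
$$N(m,a)\ge\left(\frac{2}{1+a\sqrt{2(m-1)}}\right)^{m-1}.$$

(ii) For each $0<a<1$ and all $m\ge m_0(a)$,
$$10^{-4}\,\frac{\log^2m}{a^2}\le\log N(m,a)\le9\,\frac{\log^2m}{a^2}.$$

*Proof of (i):* Let $x$ be uniform on $X_m$, and let $K$ be admissible. For each of the $m-1$ labels in Lemma 2, let $A_j$ be the event that the inequality in (7) holds.

Ball's theorem [18] states that every hyperplane section of a unit cube has volume at most $\sqrt2$. Hence the symmetric variable $\sum_ip_j(i)x_{ji}$ has density at most
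$$\frac1{\sqrt2\,\|p_j\|_2}\le\sqrt{\frac{m-1}{2}}.$$
It follows that $P(A_j)\le\frac12\big(1+a\sqrt{2(m-1)}\big)$.

We claim that $P(\bigcap_jA_j)\le\prod_jP(A_j)$. The indicator of $A_j$ depends only on row $j$ and is nonincreasing in each entry. For the excepted label, take the indicator to be $1$.

Consider one pair $(x_{ij},x_{ji})=(U,-U)$ and condition on all other entries. The indicator for $i$ is nonincreasing in $U$, the indicator for $j$ is nondecreasing, and the others are constant. By Chebyshev's association inequality, replacing this pair by $(U,-U')$, with $U'$ an independent copy, cannot decrease the expected product. Once every pair has been replaced, the rows are independent and have their original distributions. This proves the claim.

Since $K\subset\bigcap_jA_j$, each admissible set has probability at most $\big[\frac12(1+a\sqrt{2(m-1)})\big]^{m-1}$. The bound follows. ∎

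*Proof of the lower bound in (ii):* Set
$$(b,\beta)\triangleq\begin{cases}(\lfloor1/(16a^2)\rfloor,\ 2a),&a\le1/4,\\(1,\ 1),&a>1/4.\end{cases}$$
Then $a<\beta\le1$ and $b\ge1/(32a^2)$.

*Step 1: a tail bound.* For independent fair signs $\epsilon_i$ and at most $Rb$ weights $q_i\ge0$,
$$P\Big(\sum_iq_i\epsilon_i\ge\beta\sum_iq_i\Big)\ge(3/32)^R.\tag{8}$$
As in [19], we split the indices into at most $R$ blocks of size at most $b$. By independence it suffices to treat one block.

If $a>1/4$, the block has one index and the probability is at least $1/2$. Otherwise, the block sum has fourth moment at most $3\|q\|_2^4$. By the Paley–Zygmund inequality and symmetry, it is at least $\|q\|_2/2$ with probability at least $3/32$. Since $\|q\|_2/2\ge\|q\|_1/(2\sqrt b)\ge\beta\|q\|_1$, this proves (8).

*Step 2: choosing a hidden set of labels.* Put
$$s=\lfloor m^{1/4}\rfloor,\qquad R=\lfloor(\log s)/5\rfloor,\qquad t=\lfloor Rb/2\rfloor,\qquad\zeta=\frac{\beta-a}{2s}.$$
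Suppose that fewer than $m^{t/5}$ admissible sets cover $X_m$. For each such set $K$, fix vectors $p_j$ as in Lemma 2. Form a graph on the labels by joining $j$ to every $i$ with $p_j(i)\ge\zeta$. This graph has at most $m/\zeta$ edges.

Let $S$ be a uniformly random set of $s$ labels. For large $m$, the expected number of $t$-edge matchings of this graph inside $S$ is at most
$$\Big(\frac m\zeta\Big)^t\Big(\frac sm\Big)^{2t}=\Big(\frac{2s^3}{(\beta-a)m}\Big)^t\le m^{-t/5}.$$
We can therefore fix $S$ so that none of the graphs has a $t$-edge matching inside $S$.

For each $K$, let $V_K$ consist of the endpoints of a maximal matching inside $S$, together with the excepted label if it lies in $S$. Then $|V_K|\le2t-1\le Rb$. No edge lies within $S\setminus V_K$, so
$$p_j(S\setminus V_K)<s\zeta=(\beta-a)/2\qquad(j\in S\setminus V_K).\tag{9}$$

*Step 3: finding an uncovered point.* Define a random $x\in X_m$ as follows. Set $x_{ji}=1$ for $j\in S$ and $i\notin S$. Use independent fair signs for the pairs inside $S$, and zeros for the pairs outside $S$.

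Fix $K$. For $j\in S\setminus V_K$, consider the event
$$\sum_{i\in V_K}p_j(i)x_{ji}\ge\beta\,p_j(V_K).$$
These events involve disjoint sets of signs, so they are independent. By (8), each has probability at least $(3/32)^R\ge s^{-1/2}$. If one of them occurs, then (9) gives
$$\sum_ip_j(i)x_{ji}\ge\beta p_j(V_K)+p_j(S^c)-p_j(S\setminus V_K)\ge\beta-2p_j(S\setminus V_K)>a,$$
and hence $x\notin K$. For large $m$, therefore,
$$P(x\in K)\le(1-s^{-1/2})^{s-Rb}\le e^{-\sqrt s/2}.$$

For large $m$ we also have $m^{t/5}e^{-\sqrt s/2}<1$. Some $x$ then lies in none of the sets, which is a contradiction. Thus
$$\log N(m,a)\ge\frac t5\log m=(1+o(1))\frac{b}{200}\log^2m,$$
and $b\ge1/(32a^2)$ completes the proof. ∎

*Proof of the upper bound in (ii):* We use the sampling argument of [16], [17]. Each $x\in X_m$ defines a symmetric zero-sum game. Hence some probability vector $p$ has $\sum_ip(i)x_{ji}\le0$ for every $j$.

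Draw $k=\lfloor8a^{-2}\log m\rfloor+1$ labels $i_1,\dots,i_k$ independently from $p$. By Hoeffding's inequality, with probability at least $1-me^{-ka^2/8}>0$,
$$\frac1k\sum_{u=1}^kx_{j,i_u}\le\frac a2\qquad\text{for all }j.$$
The $m^k$ convex sets defined by these systems of inequalities therefore cover $X_m$. Such a set can meet $B_j$ only if more than half of the $i_u$ equal $j$, so it meets at most one box. Finally, $k\log m\le9a^{-2}\log^2m$ for $m\ge3$. ∎

### C. The Delay of Small Banks

To allow banks that vary with $\gamma$, we need a uniform consequence of the definition of $N$. Distances between distributions below are $\ell_1$ distances. Balls and interiors are taken in the affine hull of the probability simplex on $\mathcal Y$.

**Lemma 3.** For the sets (6), there is $r=r(J,a)>0$ with the following property. If fewer than $N(J+1,a)$ closed convex subsets cover the simplex, then one of them contains two balls of radius $r$ centred in different sets $\mathcal P_i$ and $\mathcal P_j$. If $J\ge2$ and there are fewer than $N(J,a)$ subsets, then we may take $i,j\ge1$.

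*Proof:* Suppose that a sequence of covers violates the first claim with radii tending to zero. By the Blaschke selection theorem, we may assume that the number of nonempty members is constant and that each member converges in the Hausdorff metric.

The limits are closed and convex, and they cover the simplex. Those with empty interior are nowhere dense, so the remaining ones still cover it.

The map taking a distribution to its mean matrix is linear and maps the simplex onto $X_{J+1}$. By the definition of $N$, the image of some remaining limit $K$ meets two boxes $B_i$ and $B_j$. The preimages of these boxes are relatively open and lie in $\mathcal P_i$ and $\mathcal P_j$.

Since $K$ is the closure of its interior, it has interior points in both preimages. Small fixed balls about these points lie in every closed convex set sufficiently close to $K$, as a comparison of support functions shows. This contradicts the choice of the sequence.

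For the second claim, intersect the images with the face on which $x_{j0}=1$ for all $j\ge1$. This face is a copy of $X_J$, with boxes $B_1,\dots,B_J$, and the same argument applies. ∎

We can now prove our main result.

**Theorem 3.** For the sets (6), there are $c,\gamma_0>0$, depending only on $J$ and $a$, such that the following holds for $\gamma\ge\gamma_0$. Every bank procedure in $C_\gamma$ of size less than $N(J+1,a)$ has
$$\overline W\ge\gamma^c.$$
For $J\ge2$, so does every window-limited bank procedure in $C_\gamma$ of size less than $N(J,a)$.

*Proof:* Throughout, $\gamma$ is large and the constants $c_1,c_2,c_3>0$ depend only on $J$ and $a$.

The closed convex cells
$$K_f\triangleq\{\mu:\ \mu f\ge\mu f'\text{ for every representative }f'\}$$
cover the simplex. By Lemma 3, some $K_f$ contains balls of radius $r$ about $\nu\in\mathcal P_i$ and $\nu'\in\mathcal P_j$, with $i\ne j$. After exchanging $i$ and $j$ if necessary, one of two cases holds:

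- (A) $j\ge1$ and $j$ is not the label of $f$.
- (B) $j\ge1$ is the label of $f$, and $i=0$.

In the window-limited statement both indices are nonzero, so we can always arrange (A).

*Step 1: every triggering window has length at least $c_1\log\gamma$.* Fix a distribution in $\mathcal P_0$ with full support, and let $\pi$ be its smallest mass. Suppose that a word of length $t$ triggers some label. The procedure stops no later than the first appearance of this word. By considering disjoint blocks, its mean stopping time under the fixed distribution is at most $t\pi^{-t}\le(2/\pi)^t$. The claim follows from (2).

*Step 2: a window that triggers $j$ and has empirical distribution in $K_f$ has length at least $c_2\gamma$.* In case (A), $G_j\le0$ on $K_f$, so by (4) there is no such window.

In case (B), the restriction of $G_j$ to $K_f$ is the minimum of $\mu(f-f')$ over the representatives $f'$ of other labels. It is therefore concave and nonnegative. Let $\bar G$ be its maximum, attained at $\mu^*$. If $\bar G=0$, there is again no such window, so assume $\bar G>0$.

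Put $\alpha=r/8$. Any $\mu$ within $r/2$ of $\nu$ can be written as $(1-\alpha)\mu_1+\alpha\mu^*$ with $\mu_1$ within $r$ of $\nu$. Concavity gives $G_j(\mu)\ge\alpha\bar G$.

Choose $t_0=t_0(J,a)$ so that the empirical distribution of any $t\ge t_0$ i.i.d. samples is within $r/2$ of their distribution with probability at least $1/2$. Let
$$t=\max\{t_0,\lceil3h/(2\alpha\bar G)\rceil\}.$$
By (4), each block of $t$ samples from $\nu$ triggers $j$ with probability at least $1/2$. Since $\nu\in\mathcal P_0$, inequality (2) gives $\gamma/J\le E^\nu[T]\le2t$. Hence $h/(2\bar G)\ge c_2\gamma$. By (4), every window considered in this step has length at least $h/(2\bar G)$.

*Step 3: the delay under $\nu'$.* Let $H_n$ be the event that some window starting at $n$, of length at least $c_1\log\gamma$, has empirical distribution farther than $r$ from $\nu'$. Applying Hoeffding's inequality to each letter gives
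$$P^{\nu'}(H_n)\le\sum_{t\ge c_1\log\gamma}2|\mathcal Y|\,e^{-2tr^2/|\mathcal Y|^2}\le\gamma^{-c_3}.$$

By Steps 1 and 2, the decision $j$ requires either $T\ge c_2\gamma$ or $H_n$ for some $n\le T$. The event $H_n$ is independent of $\{T\ge n\}$. Together with Markov's inequality, this yields
$$P^{\nu'}(d=j)\le E^{\nu'}[T]\Big(\frac1{c_2\gamma}+\gamma^{-c_3}\Big).$$

If $E^{\nu'}[T]=\infty$, there is nothing to prove. Otherwise, adding (1) for the other decisions gives
$$1\le E^{\nu'}[T]\Big(\frac J\gamma+\frac1{c_2\gamma}+\gamma^{-c_3}\Big).$$
Taking $\lambda=1$ shows that $\overline W\ge E^{\nu'}[T]$, which completes the proof. ∎

**Corollary 1.** For the sets (6):

1. If $a\le4^{-J}$, then $M^*=2^J$.
2. If $a\le J^{-3/2}$, then $M^*\ge2^J/5$.
3. If $a\le1/(4\sqrt J)$, then $M^*\ge1.47^J$.
4. If $a$ is fixed and $J$ is sufficiently large, then $M^*\ge\exp(10^{-4}a^{-2}\log^2J)$.

In each case, every smaller bank has delay at least $\gamma^c$ for large $\gamma$. In particular, the maximum of $M^*$ over all sets satisfying (3) with bounded $\ell_{ij}$ is exactly $2^J$.

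*Proof:* Theorems 1 and 3 give $N(J+1,a)\le M^*\le2^J$. If $a\le4^{-J}$, then $J\sqrt{2J}\le2^J$ and Theorem 2(i) imply
$$N(J+1,a)>2^J\big(1-aJ\sqrt{2J}\big)\ge2^J-1.$$
This proves the first claim. The second follows from $(1+\sqrt2/J)^J\le e^{\sqrt2}<5$, and the third from $2/(1+\sqrt2/4)>1.47$. The fourth follows from Theorem 2(ii). The final assertion follows from the first claim, Proposition 1 and Theorem 1(i). ∎

For small $a$ we have $I\sim2a^2$, so the third claim allows $I$ of order $1/J$. In the fourth claim, the minimax delay constant $1/I$ does not depend on $J$, and it can be made arbitrarily small by taking $a$ near one. A superpolynomial bank is thus needed even when the change-types are easy to tell apart.

### D. Relationship to Misspecified Diagnosis

Another use of a bank is to run the MCUSUM algorithm on the representatives as if they were the true distributions, and to report the label of the winner. This is a misspecified design in the sense of [1]. It declares $j$ only if some $f'$ of label $j$ has $\max_{n\le T}Z_n^T(f'-f)\ge h$ for every $f$ of another label.

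A fixed bank of size $M<N(J,a)$, with $J\ge2$, also fails in this form on the sets (6). Lemma 3 supplies $j\ge1$ and $\nu\in\mathcal P_j$ in the interior of a cell $K_f$ whose label is not $j$. Each difference $f'-f$ is then identically zero or has negative mean under $\nu$. Hence a single $\theta>0$ satisfies $\nu e^{\theta(f'-f)}\le1$ for all $f'$.

For a procedure in $C_\gamma$, Lemma 1(i) and (1) now give
$$\overline W\ge\big(Me^{-\theta h}+J/\gamma\big)^{-1}.$$
This is at least a power of $\gamma$ whenever $h$ is at least a fixed positive multiple of $\log\gamma$.

The pairwise design of [1] avoids these bounds because it need not select a winner for every distribution. If the mean comparisons are cyclic, none of its $J$ stopping rules need have positive drift in all of its statistics. Its regions of positive drift therefore do not have to cover the simplex.

## V. Numerical Example

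Take $a=0.02$ in (6), so that the dominant channel wins each comparison with probability at least $0.51$. The following values come from Theorems 1(i), 2(i) and 3, and involve no simulation.

| $J$ | MCUSUM recursions | Lower bound on $M^*$ | Upper bound on $M^*$ |
|---|---|---|---|
| 2 | 4 | 4 | 4 |
| 10 | 100 | 435 | 1024 |
| 20 | 400 | $9.6\times10^4$ | $2^{20}$ |
| 50 | 2500 | $1.2\times10^{11}$ | $2^{50}$ |

Already for $J=2$, no bank procedure with one distribution per uncertainty set has logarithmic delay.

The same geometry applies to Gaussian observations with identity covariance and means in boxes, which is the type of model simulated in [1]. For Gaussian representatives with that covariance, the cells in the space of means are Voronoi cells, and hence convex. Any labelled grid of fewer than $N(J+1,a)$ means therefore leaves a point of some box $B_j$ with a nearest grid point of the wrong label.

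## VI. Conclusion

For dually stochastically bounded sets with bounded log-likelihood ratios, logarithmic delay with a finite GLR or MLR bank requires exactly $2^J$ representatives in the worst case. The $J^2$ least favourable pairs of [1] thus give an exponential saving over such banks.

Two gaps remain. At fixed separation $a$, we have placed $M^*$ only between $\exp(\Omega(a^{-2}\log^2J))$ and $2^J$, and Theorem 2(ii) shows that convex covers alone cannot improve the order of this lower exponent. For asymptotically minimax delay, the worst-case bank size lies between $2^J$ and $(J+1)^{J+1}$.
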